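\documentclass{birkjour}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\def\d{\partial}
\def\div{\mathrm{div}}
\def\mR{\mathbb{R}}
\def\mT{\mathbb{T}}
\def\Tr{\mathrm{Tr}}
\def\rT{\mathrm{T}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\cL{\mathcal{L}}
\def\cF{\mathcal{F}}

\begin{document}

\title[Strict Entropy Decrease in Stochastic Hamiltonian Systems]
{\Large Equilibrium Trajectories and a Short Proof of Strict Relative Entropy Decrease in Stochastic Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider stochastic Hamiltonian systems whose mass, damping and diffusion matrices are positive definite and may depend on the position, with the last two linked by the Einstein relation. A theorem of Vladimirov states that the relative entropy of the position-momentum distribution with respect to the Maxwell-Boltzmann measure decreases strictly until equilibrium is reached. As in that theorem, the state is a well-defined diffusion process, its density is continuously differentiable once in time and twice in space, and the entropy is finite. We give a proof in which the entropy is never differentiated. If the entropy takes the same value twice, Jensen's inequality makes the ratio of the current and invariant densities constant along the trajectories of the stationary system. One application of the Ito formula then shows that this ratio equals one. The proof needs no entropy dissipation identity and no positivity or decay conditions on the density, and it applies to any finite divergence generated by a continuous strictly convex function.
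\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A mechanical system with viscous friction loses energy only while it moves. The rate of loss therefore vanishes at every turning point of a trajectory, and yet the energy drops over every time interval unless the system rests at an equilibrium. The Barbashin-Krasovskii-LaSalle (BKL) principle \cite{BK_1952,L_1960} handles this situation by asking which motions can keep the energy constant.

When the momentum is also driven by a random force, the equilibrium becomes a probability measure. Under the Einstein relation between damping and diffusion, this measure has the Maxwell-Boltzmann probability density function (PDF), and the part of the energy is played by the Kullback-Leibler relative entropy with respect to it. Since the noise does not act on the position, the entropy dissipation can vanish away from equilibrium. This is the basic difficulty addressed by the theory of hypocoercivity \cite{DV_2001,Vi_2009}.

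Vladimirov \cite[Theorem 6.6]{V_2023} showed that the entropy nevertheless decreases strictly until the equilibrium is reached, allowing for position-dependent mass, damping and diffusion. His proof splits the Fokker-Planck-Kolmogorov equation (FPKE) and the entropy into position and conditional momentum parts, and computes the third time derivative of the entropy at the zeros of the first. The same plan is carried out for the $\chi^2$-divergence in \cite[Theorem 3]{V_2026}. For unit mass and constant scalar friction, Li and Lu \cite{LL_2026} obtain a quantitative entropy contraction over every time interval, assuming a smooth semiconvex potential and a compatible transportation inequality.

The shortest earlier route to the qualitative statement that we know of is the BKL-type reasoning of kinetic theory, which underlies \cite{DV_2001}. By the entropy dissipation identity, a solution with constant entropy is a local equilibrium, and by the FPKE, a local equilibrium which persists is the global one. This is brief as a formal calculation. In a complete proof, most of the work goes into the dissipation identity, which involves differentiation and integration by parts over an unbounded phase space. Under additional hypotheses, the identity is established by cutoff arguments in \cite[Proposition 4.8 and Appendix A]{LL_2026}, and by time reversal and Girsanov theory in \cite[Corollary 1.6]{FJ_2016}. Another route is through strict positivity of the transition density, which for degenerate noise is a substantial result in itself; cf.\ \cite[Section 15]{Vi_2026}.

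The proof below needs neither the dissipation identity nor the transition density. We evaluate the ratio of the current and invariant PDFs along a trajectory of the system \emph{in equilibrium}. If the entropy fails to drop, the resulting process is constant by the equality case of Jensen's inequality. Both terms of its Ito differential then vanish. The diffusion term shows that the ratio does not depend on the momentum, and the drift term shows that it does not depend on the position. As the Ito formula holds pathwise, the behaviour of the PDF at infinity plays no part.

The first and last steps of this argument are not new. The representation of the PDF ratio as a conditional expectation is the starting point of Fontbona and Jourdain \cite{FJ_2016}, whose work is the closest to ours in method, and the equality case goes back to Kullback and Leibler \cite{KL_1951}. The final comparison of coefficients in the momentum is the classical way of ruling out local equilibria \cite{DV_2001}, and the same transport term appears in \cite[Lemma 6.4]{V_2023}. The simplification, which we have not seen elsewhere, lies in the link between these steps. Stochastic calculus is used only in the equality case and only forward in time, so that no dissipation formula has to be derived.

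Section~\ref{sec:sys} states the model and the assumptions. Section~\ref{sec:inv} verifies the invariance of the Maxwell-Boltzmann PDF. Sections~\ref{sec:ratio} and~\ref{sec:strict} contain the proof of the theorem. Section~\ref{sec:breaks} adds a short proof that the pre-equilibrium dissipation breaks of \cite{V_2023} are isolated, and Section~\ref{sec:conc} concludes. No result of \cite{V_2023} is used in the proofs.

\section{System Dynamics and Standing Assumptions}\label{sec:sys}

We keep the notation of \cite{V_2023}. The position space is $S=\mR^{n-k}\times\mT^k$, where $0\leqslant k\leqslant n$ and $\mT$ is the circle. On the phase space $S\times\mR^n$, with points $x=(q,p)$, the Hamiltonian is
$$
    H(x):=V(q)+\frac12 p^\rT M(q)^{-1}p .
$$
The state process $X=(Q,P)$ obeys the stochastic differential equation (SDE)
\begin{equation}\label{SDE}
\begin{split}
    \rd Q&=M(Q)^{-1}P\,\rd t,\\
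    \rd P&=-\big(\d_qH(X)+F(Q)M(Q)^{-1}P\big)\rd t+\sqrt{D(Q)}\,\rd W,
\end{split}
\end{equation}
where $W$ is a standard Wiener process in $\mR^n$, independent of $X(0)$. The mass, damping and diffusion matrices $M(q)$, $F(q)$, $D(q)$ are symmetric and positive definite for every $q\in S$. The generator of \eqref{SDE} is
\begin{equation}\label{cL}
    \cL(\varphi)
    =p^\rT M^{-1}\d_q\varphi
    -(\d_qH+FM^{-1}p)^\rT\d_p\varphi
    +\frac12\Tr(D\d_p^2\varphi).
\end{equation}
For an inverse temperature $\beta>0$, the damping-diffusion (Einstein) relation is
\begin{equation}\label{FD}
    F(q)=\frac12\beta D(q),\qquad q\in S,
\end{equation}
and the Maxwell-Boltzmann PDF is
\begin{equation}\label{f*}
    f_*(x):=\frac1Z\re^{-\beta H(x)},
    \qquad
    Z:=\int\re^{-\beta H(x)}\rd x .
\end{equation}
Integrals without limits are over $S\times\mR^n$. The following is assumed throughout.
\begin{itemize}
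\item[(A1)] The functions $V$, $M$ are twice continuously differentiable, and $Z<+\infty$.
\item[(A2)] The SDE \eqref{SDE} defines a diffusion process. That is, $F$, $D$ are continuous, the solution from each initial state is unique in law up to its explosion time, and there is no explosion from almost every initial state.
\item[(A3)] For each $t\geqslant0$, the state $X(t)$ has a PDF $f(t,\cdot)$, and $f\in C^{1,2}(\mR_+\times S\times\mR^n,\mR_+)$.
\end{itemize}
Conditions (A1), (A3) are those of \cite{V_2023}. Condition (A2) is not spelt out there, and makes precise the treatment of $X$ in that paper as a Markov diffusion with generator $\cL$. Uniqueness holds, for example, if $F$, $D$ are locally Lipschitz. The nonexplosion requirement is automatic in \cite{V_2023}, where $X$ exists for all times and has an everywhere positive initial PDF. Positivity of $f$ is not assumed here.

Due to (A2), the process $X$ is Markov. Its transition operators act on bounded Borel functions as $(K_t\varphi)(x):=\bE(\varphi(X(t))\mid X(0)=x)$.

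\section{Invariance of the Maxwell-Boltzmann Measure}\label{sec:inv}

The next fact is standard (cf.\ \cite[Lemma 4.1]{V_2023}) and is included to keep the account self-contained.

\begin{lem}\label{lem:inv}
Under \textup{(A1), (A2)} and \eqref{FD}, the solution of \eqref{SDE} with the initial PDF $f_*$ has the PDF $f_*$ at all times.
\end{lem}

\begin{proof}
The Hamiltonian vector field has zero divergence, and $F$, $D$ do not depend on $p$. Hence, the formal adjoint of \eqref{cL} is
$$
    \cL^\dagger(\psi)=\{H,\psi\}+\div_p\Big(\psi FM^{-1}p+\frac12D\d_p\psi\Big),
$$
where $\{H,\psi\}:=\d_qH^\rT\d_p\psi-\d_pH^\rT\d_q\psi$. Since $\{H,f_*\}=0$ and $\d_pf_*=-\beta f_*M^{-1}p$, the relation \eqref{FD} gives
\begin{equation}\label{adj}
    \cL^\dagger(f_*v)=f_*\{H,v\}+\frac12\div_p(f_*D\d_pv),
    \qquad v\in C^2(S\times\mR^n,\mR).
\end{equation}
With $v=1$, it follows that $\int\cL(\varphi)f_*\rd x=0$ for all smooth compactly supported $\varphi$.

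Such a steady-state solution of the FPKE is identified with an invariant PDF in \cite{V_2023}. This is justified by Echeverr\'{\i}a's theorem \cite{E_1982}, \cite[Theorem 4.9.17]{EK_1986}: if a diffusion generator $\cL$ has continuous coefficients and a probability measure $\mu$ satisfies $\int\cL(\varphi)\rd\mu=0$ for all smooth compactly supported $\varphi$, then the martingale problem for $\cL$ has a stationary solution with marginal distribution $\mu$. A version of that process solves \eqref{SDE} weakly up to explosion. By (A2), it has the law of the nonexploding solution with the initial PDF $f_*$.
\end{proof}

The lemma carries no information on strict monotonicity. It also holds for a complete Hamiltonian flow with $F=D=0$, along which the relative entropy is constant.

\section{PDF Ratio along Equilibrium Trajectories}\label{sec:ratio}

Let $\bP_*$, $\bE_*$ denote the probability and expectation for the system \eqref{SDE} started with the PDF $f_*$. The function $f$ remains the nonequilibrium PDF from (A3). Define
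\begin{equation}\label{U}
    u(t,x):=\frac{f(t,x)}{f_*(x)},
    \qquad
    U(t):=u(t,X(t)).
\end{equation}
By (A1) and (A3), the function $u$ is of class $C^{1,2}$, so that $U$ has continuous paths. By Lemma~\ref{lem:inv}, the relative entropy of $f(t,\cdot)$ with respect to $f_*$ is
\begin{equation}\label{cF}
    \cF(t):=\int f(t,x)\ln\frac{f(t,x)}{f_*(x)}\rd x=\bE_*\Phi(U(t)),
    \qquad
    \Phi(z):=z\ln z .
\end{equation}
The function $\Phi$, with $\Phi(0):=0$, is strictly convex and bounded below on $\mR_+$. The next lemma is the data processing inequality together with its equality case; cf.\ \cite{KL_1951,FJ_2016}.

\begin{lem}\label{lem:Jensen}
Suppose \textup{(A1)--(A3)} and \eqref{FD} hold, $0\leqslant s\leqslant t$, and $\cF(s)<+\infty$. Then $\cF(t)\leqslant\cF(s)$, and equality implies that $U(t)=U(s)$ $\bP_*$-almost surely.
\end{lem}

\begin{proof}
For any bounded Borel function $\varphi$, the Markov property and Lemma~\ref{lem:inv} give
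\begin{align*}
    \bE_*\big(U(s)\varphi(X(t))\big)
    &=\int f(s,x)(K_{t-s}\varphi)(x)\rd x\\
    &=\int f(t,x)\varphi(x)\rd x
    =\bE_*\big(U(t)\varphi(X(t))\big).
\end{align*}
Thus $U(t)=\bE_*(U(s)\mid X(t))$. By Jensen's inequality,
$$
    \Phi(U(t))\leqslant\bE_*\big(\Phi(U(s))\mid X(t)\big),
$$
and, since $\Phi$ is strictly convex, equality holds only where the conditional distribution of $U(s)$ is concentrated at its mean $U(t)$. Taking expectations proves both assertions.
\end{proof}

\section{Strict Monotonicity of Relative Entropy}\label{sec:strict}

We can now prove \cite[Theorem 6.6]{V_2023}.

\begin{thm}\label{th:main}
Suppose the system \eqref{SDE} satisfies \textup{(A1)--(A3)} and the damping-diffusion relation \eqref{FD}. If $\cF(s)<+\infty$ and $f(s,\cdot)\ne f_*$ at some time $s\geqslant0$, then
$$
    \cF(t)<\cF(s)\qquad\text{for all }t>s .
$$
In particular, an initially finite relative entropy is strictly decreasing up to the first time, if any, at which $f$ coincides with $f_*$.
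\end{thm}

\begin{proof}
Suppose the inequality fails for some $t>s$. By Lemma~\ref{lem:Jensen}, $\cF$ is then constant on $[s,t]$, and $U(r)=U(s)$ almost surely under $\bP_*$ for each $r\in[s,t]$. Having continuous paths, $U$ is almost surely constant on $[s,t]$. On the other hand, by the Ito formula \cite{KS_1991},
$$
    \rd U=(\d_tu+\cL(u))\,\rd r+\d_pu^\rT\sqrt D\,\rd W .
$$
The finite variation and local martingale parts of a constant process are both zero. Hence, almost surely, both coefficients vanish at $(r,X(r))$ for almost all $r\in[s,t]$. Since $X(r)$ has the PDF $f_*>0$, any continuous function of $(r,x)$ with this property vanishes everywhere in $[s,t]\times S\times\mR^n$.

As $D$ is nonsingular, the diffusion term gives $\d_pu=0$ on this set. In view of \eqref{cL}, the drift term then gives
$$
    \d_tu+p^\rT M^{-1}\d_qu=0 .
$$
Because $u$ does not depend on $p$, the left-hand side is an affine function of $p\in\mR^n$, and its slope $M^{-1}\d_qu$ must be zero. Thus $u(s,\cdot)$ has zero gradient on the connected phase space and is constant. The constant is $1$, since $f(s,\cdot)$ and $f_*$ are both PDFs. This contradicts $f(s,\cdot)\ne f_*$.
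\end{proof}

In this proof and that of Lemma~\ref{lem:Jensen}, the conditions (A2) and \eqref{FD} serve only to make $X$ a Markov solution of \eqref{SDE} with the invariant PDF $f_*$. Any other hypotheses which secure these two properties can replace them.

The logarithm plays no special role either. Any continuous strictly convex function $\Phi:\mR_+\to\mR$ has an affine minorant, so that $\int\Phi(u)f_*\rd x$ is well defined in $(-\infty,+\infty]$. Lemma~\ref{lem:Jensen} and Theorem~\ref{th:main} hold for this functional with the same proofs. The choice $\Phi(z)=(z-1)^2$ yields, under the present assumptions, the strict decrease of a finite $\chi^2$-divergence, which is the conclusion of \cite[Theorem 3]{V_2026}.

\section{Entropy Dissipation Breaks}\label{sec:breaks}

The proof in \cite{V_2023} passes through the fact that the pre-equilibrium zeros of $\dot{\cF}$ are isolated. These instants are characterised there as the times $t>0$ at which the conditional PDF of the momentum, given the position, equals its equilibrium counterpart. In terms of \eqref{U}, this means that
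\begin{equation}\label{break}
    \d_pu(t,\cdot)=0\quad\text{everywhere in }S\times\mR^n ,
\end{equation}
and we take \eqref{break} as the definition of a break time. Although Theorem~\ref{th:main} does not rely on their isolation, this property can also be obtained without differentiating the entropy.

\begin{lem}\label{lem:breaks}
Under \textup{(A1)--(A3)} and \eqref{FD}, a break time $t_0$ with $f(t_0,\cdot)\ne f_*$ has a neighbourhood containing no other break times.
\end{lem}

\begin{proof}
By (A3) and the Ito formula for compactly supported test functions, $f$ satisfies the FPKE $\d_tf=\cL^\dagger(f)$ pointwise. At time $t_0$, the relations \eqref{adj} and \eqref{break} reduce it to
$$
    \d_tu=-p^\rT M^{-1}\d_qu .
$$
The function $u(t_0,\cdot)$ depends only on the position and is not constant, so that $a:=\d_qu(t_0,q,0)\ne0$ for some $q\in S$. The function $w(t):=u(t,q,a)-u(t,q,0)$ vanishes at every break time, while $\dot w(t_0)=-a^\rT M(q)^{-1}a<0$. Hence, $t_0$ is an isolated zero of $w$.
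\end{proof}

\section{Conclusion}\label{sec:conc}

For stochastic Hamiltonian systems satisfying (A1)--(A3) and the Einstein relation, the strict decrease of a finite relative entropy before equilibrium has been reduced to Jensen's inequality and one application of the Ito formula to the PDF ratio along stationary trajectories. The BKL question of which motions keep a Lyapunov functional constant is thereby answered without computing the derivative of that functional. The argument gives no rate of decay, and it does not produce the formulas of \cite{V_2023} for the higher derivatives of the entropies at the break times, which the theorem turns out not to require.

\end{document}
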